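# Efficient Adaptive Data Analysis over Dense Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online shadow tomography, the quantum form of adaptive data analysis, a mechanism holds copies of an unknown state $\rho$ and estimates $T$ adaptively chosen observables. For general states, the known mechanisms use either about $\sqrt T$ copies or exponential time, and cryptographic lower bounds explain why. Huh recently avoided this trade-off for classical distributions that are dense in a samplable prior. We avoid it for quantum states, with an exponentially better dependence of the sample size on the density. If $\lambda\rho\preceq\sigma$ for an efficiently preparable $\sigma$, then $\tilde O(\epsilon^{-3}\sqrt{\log(1/\lambda)}\log T)$ copies and polynomial time suffice. The copy bound is independent of the dimension, and nothing is assumed to commute. The runtime grows as $\lambda^{-1/2-\kappa}$ for any fixed $\kappa>0$, and the exponent $1/2$ is optimal for black-box mechanisms. We also prove a converse: a convex class of states admits such a black-box mechanism only if it is approximately dense in a single state. The main ingredient is an efficient online learner for quantum states with an arbitrary prior. It replaces the matrix exponential of multiplicative weights by a coherent counter attached to one copy of the prior.

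## 1 Introduction

An analyst who chooses each question after seeing earlier answers can overfit a fixed sample. Adaptive data analysis (ADA) asks how many samples are needed to prevent this [DFH+15, BNS+16]. Quantum data add a second difficulty, since each measurement disturbs the copies on which later questions must be answered. The resulting problem is called online shadow tomography [Aar18, AR19].

For $n$-qubit states, $\mathrm{poly}(n,\log T)$ copies suffice for $T$ adaptive queries [AR19, BO21, COPW26]. This cannot be achieved efficiently for all states. If quantum-secure one-way functions exist, efficient mechanisms need $\Omega(\sqrt T)$ copies, already for classical data [HU14, SU15].

Huh [Huh26] found a broad classical exception. If the data distribution is pointwise at most $1/\lambda$ times a samplable prior, then an efficient mechanism needs only $O(\lambda^{-1}\epsilon^{-4}\log(T/\epsilon))$ samples. Such distributions are in general far too complex to learn. The mechanism succeeds by evaluating all of its stored queries on the same draw from the prior, a step that has no direct analogue for incompatible measurements. *Does density still make adaptive analysis efficient when the data and the queries are quantum?*

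We show that it does, and that the sample size needs to grow only as $\sqrt{\log(1/\lambda)}$. For convex classes and black-box mechanisms, we also show that approximate density is the only condition that works.

### 1.1 Main Results

**Efficient Mechanism for Dense States.** A state $\rho$ is *$(\lambda,\sigma)$-dense* if $\lambda\rho\preceq\sigma$. Write $\Lambda=\log(2/(\lambda\epsilon))$.

**Theorem 1.1 (Restatement of Theorems 3.1 and 3.2).** *Fix $\kappa\in(0,1/2]$. Let $\sigma$ be an $n$-qubit state with a known preparation circuit of size $\mathrm{poly}(n)$. There is a mechanism that, for every $(\lambda,\sigma)$-dense $\rho$, answers $T$ adaptively chosen two-outcome measurements within $\epsilon$, with probability at least $1-\delta$, using*
$$M=O\!\left(\frac{\sqrt{\Lambda}\,\log(T\Lambda/\epsilon)\,\log(1/\delta)}{\epsilon^{3}}\right)$$
*copies of $\rho$. For measurements given by circuits of size $\mathrm{poly}(n)$, its runtime is*
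$$T\cdot\lambda^{-1/2-\kappa}\cdot\mathrm{poly}(n,\Lambda,1/\epsilon,\log(T/\delta)).$$
*If the mechanism receives only copies of $\sigma$, the same holds with $\lambda^{-1-2\kappa}$ in place of $\lambda^{-1/2-\kappa}$.*

For $\lambda=1/\mathrm{poly}(n)$, $T=\mathrm{poly}(n)$ and constant $\epsilon,\delta$, this is $O(\log^{3/2}n)$ copies in polynomial time. On classical inputs, the version that uses only copies of $\sigma$ is a classical algorithm. It improves the factor $\lambda^{-1}\epsilon^{-4}$ of [Huh26] to $\sqrt\Lambda\,\epsilon^{-3}$.

**Efficient Online Learning of Quantum States.** Aaronson, Chen, Hazan, Kale and Nayak [ACH+18] learn any $n$-qubit state online with $O(n/\epsilon^2)$ mistakes in exponential time. They ask when polynomial computation suffices. Our learner makes $O(\Lambda/\epsilon^2)$ mistakes on dense states, in time polynomial in $n$, $1/\lambda$ and $1/\epsilon$ (Theorem 3.3).

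**Applications.** At constant accuracy, we obtain polynomial time and polylogarithmically many copies in three settings (Corollary 3.4):

- an arbitrary unknown channel with $O(\log n)$ output qubits, applied to part of a known state;
- a known circuit subject to unknown coherent, non-Markovian noise of total strength $O(\log n)$;
- any state within relative entropy $O(\log n)$ of a preparable state.

**Necessity of Density.** Suppose that a mechanism for a convex class uses $M$ copies, makes $Q$ black-box calls to the queries, and answers $CM^2$ of them. Then the whole class is approximately $\Omega((\epsilon/MQ)^2)$-dense in one state (Theorem 5.1). In particular, the exponent $1/2$ in Theorem 1.1 cannot be lowered for black-box mechanisms.

### 1.2 Technical Overview

Like [HR10, Huh26], we answer with an online learner and use the data only to detect its mistakes. The difficulty lies in the learner. A Euclidean update, as in [Huh26], has a mistake bound proportional to $1/\lambda$. Matrix multiplicative weights has a logarithmic bound, but its hypothesis is proportional to $\exp(\log\sigma+\eta\sum_jB_j)$, where the $B_j$ are signed past queries. A preparation circuit gives no evident access to $\log\sigma$. The postselection learner of [Aar18] works with a tensor power $\rho^{\otimes k}$, whose density is only $\lambda^k$.

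The classical multiplicative update weights a prior sample $x$ by its score $W=\sum_jB_j(x)$. Its analysis uses two properties.

1. The next score is the current score plus a bounded quantity that can be observed jointly with it.
2. Under the target, the score reaches roughly the sum of the true means with noticeable probability.

Measuring the operator $\sum_jB_j$ gives the second property but not the first. Measuring the $B_j$ in sequence gives the first but not the second. For example, alternate the Pauli measurements $X$ and $Z$ on $|0\rangle$ for $K$ steps. The true means add up to $K/2$, while the outcomes are independent fair signs.

We obtain both properties by adding each $B_j$ *coherently* to one counter and keeping no other record. The first property then holds because the counter commutes with the next query. The second is our counting lemma (Lemma 4.1). In the Fourier basis of the counter, the process is unitary at every frequency and is the identity at frequency zero. Its derivative there is the sum of the $B_j$. A bounded function with a large derivative must have high-degree terms, so the counter must have noticeable amplitude far from the origin. Density transfers this event from $\rho$ to $\sigma$ at a cost of one factor $\lambda$.

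### 1.3 Related Work

Online shadow tomography with polylogarithmic dependence on $T$ is due to Aaronson and Rothblum [AR19] and was improved by Bădescu and O'Donnell [BO21]. Chen, O'Donnell, Pelecanos and Wright [COPW26] matched the classical rates of [BNS+16], including $O(\sqrt T/\epsilon^2)$ copies in any dimension. Step 3 of our analysis bounds measurement damage in the spirit of their work, and we claim no novelty for that step.

When all observables are known in advance, dimension-free polylogarithmic bounds [JHL26, GPS+26] and polynomial-time algorithms [OM26] are now available. The lower bounds of [SU15] prevent their extension to adaptive queries on general states.

Classically, Gribelyuk et al. [GLL+26] obtain $\sqrt{\log|\mathcal U|}\,\epsilon^{-2}\,\mathrm{polylog}(T/\epsilon)$ samples on a universe $\mathcal U$, using multiplicative weights over all of $\mathcal U$. Lyu and Talwar [LT25] prove a lower bound of order $\sqrt{\log|\mathcal U|}\log T/(\epsilon^2\log(1/\epsilon))$ in a suitable parameter range. Every distribution on $1/\lambda$ points is $\lambda$-dense in the uniform one. In that range, our copy bound is therefore optimal up to a factor $\tilde O(1/\epsilon)$.

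Capped exponential weights come from boosting [DW00, BHK09]. Coherent counters appear in the theory of full counting statistics [LLL96]. Our counting lemma was suggested by the complex-interpolation proof of the multivariate Golden–Thompson inequality [SBT17]. The converse combines interactive fingerprinting [SU15] with the hybrid argument of [BBBV97].

### 1.4 Organization

Section 2 gives the model and examples. Section 3 presents the mechanism and its guarantees, and Section 4 outlines the analysis. Section 5 states the converse, and Section 6 discusses limitations. Complete proofs are in the appendices.

## 2 Preliminaries

**Notation.** All Hilbert spaces are finite-dimensional. A *reflection* is a Hermitian unitary. We write $A(\rho)=\mathrm{Tr}(A\rho)$, and $X_+$ for the positive part of a Hermitian operator $X$. On $M$ copies, $A^{(i)}$ denotes $A$ acting on copy $i$, and $\bar A=\frac1M\sum_iA^{(i)}$. We take $0<\epsilon,\delta\le1/2$ and $0<\lambda\le1$. Implied constants may depend on $\kappa$.

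### 2.1 Problem Setting: Adaptive Analysis of Quantum Data

> **Game 1: Quantum Adaptive Query Game**
>
> 1. The analyst $\mathcal A$ chooses a classical description of a state $\rho$.
> 2. The mechanism $\mathcal M$ receives $\rho^{\otimes M}$. The analyst has no access to these copies or their purifications.
> 3. For $t=1,\dots,T$, the analyst chooses a reflection $A_t$ based on the earlier answers, and $\mathcal M$ returns $a_t\in[-1,1]$.

**Definition 2.1 (Accuracy).** The mechanism is *$(\epsilon,\delta)$-accurate* against $\mathcal A$ if, with probability at least $1-\delta$, we have $|a_t-A_t(\rho)|\le\epsilon$ for all $t$.

Reflections capture all two-outcome measurements. A circuit $U$ that uses workspace and then measures its first qubit corresponds to $U^\dagger Z_1U$ on $\rho\otimes|0\rangle\langle0|$. Appending the same workspace to $\rho$ and $\sigma$ preserves density, so we include one common workspace in the system. A mechanism is *black-box* if it accesses current and past queries only through calls to controlled-$A_t$.

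Following [Huh26], we allow states that only appear dense to the analyst.

**Definition 2.2 (Pseudodensity).** A state $\rho$ is *$(\xi,\lambda,\sigma)$-pseudodense* for $\mathcal A$ if some $(\lambda,\sigma)$-dense state $\rho'$ satisfies $|A(\rho)-A(\rho')|\le\xi$ for every query $A$ that $\mathcal A$ can issue.

### 2.2 Applications: Channels, Noisy Circuits and Relative Entropy

**Proposition 2.3.**

(a) *Let $\tau$ be a state on registers $RX$, and let $\mathcal E$ be any channel from $X$ to $k$ qubits. Then $(\mathrm{id}\otimes\mathcal E)(\tau)$ is $4^{-k}$-dense in $\tau_R\otimes I/2^k$.*

(b) *Consider a circuit of $L$ two-qubit gates applied to $|0^n\rangle$. After gate $j$, let a unitary $V_j$ act on its two qubits and on an arbitrary environment shared by all gates. Suppose that $\|V_j-I\otimes R_j\|\le\nu$ for some unitary $R_j$ of the environment. Then the output is $e^{-30L\nu}$-dense in the output of the same circuit with independent Pauli errors, where each of the 15 nontrivial errors has probability $\nu/(1+15\nu)$.*

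(c) *If the relative entropy satisfies $D(\rho\|\sigma)\le\Delta$, then $\rho$ is $(\epsilon/8,\lambda,\sigma)$-pseudodense for every analyst, with $\log(1/\lambda)=O((\Delta+1)/\epsilon^2)$.*

The proof is in Appendix A. Part (a) contains the distribution-specific statistical query setting of [Huh26]: let $\tau$ hold two copies of a classical feature, and let $\mathcal E$ compute its label. Part (c) covers $\sigma\propto e^{-H}$ and $\rho\propto e^{-H-V}$ for any unknown $V$, with $\Delta=O(\|V\|)$.

## 3 ADA Mechanism via Coherent Counting

Set $\gamma=\epsilon/8$ and $\eta=\kappa\gamma/12$. Let $K$ be the least positive integer such that
$$2e^{-(1-\kappa)\eta\gamma K/2}<\frac{\lambda\gamma^4}{8000K}.\tag{1}$$
Then $K=O(\Lambda/\epsilon^2)$. Also set
$$\theta=e^{-\eta\gamma K/2},\qquad \beta=\frac8\epsilon\ln\big(1200(T+K)\big),\qquad M_0=\Big\lceil\frac{1000\,\beta\sqrt K}{\epsilon}\Big\rceil .$$

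The *counter* is a register with basis $|{-K}\rangle,\dots,|K\rangle$ and cyclic shift $S$. For a reflection $B$, define the unitary
$$C_B=\frac{I+B}2\otimes S+\frac{I-B}2\otimes S^{-1}.$$
We start at $|0\rangle$ and apply at most $K$ such steps, so the counter never wraps around.

> **Algorithm 1: $\mathsf{Predict}(A;\mathcal G)$**, where $\mathcal G=((A_j,s_j,u_j))_{j\le k}$
>
> 1. A *trial* consists of the following steps.
>    - Apply $C_{s_1A_1},\dots,C_{s_kA_k}$, in this order, to $\sigma\otimes|0\rangle\langle0|$.
>    - Measure the counter to obtain $W$. Accept with probability $\min\{1,\theta\exp(\eta(W-\sum_js_ju_j))\}$.
>    - Measure $A$.
> 2. Let $p_\pm$ be the probability that a trial accepts and has outcome $\pm1$. Compute nonnegative estimates $\hat p_\pm$.
> 3. Return $u=(\hat p_+-\hat p_-)/(\hat p_++\hat p_-)$, or $0$ if both estimates vanish.

A call is *good* if $|\hat p_\pm-p_\pm|\le\eta(p_\pm+\theta)$ for both signs. We use enough trials, or amplitude estimation, to make each call good except with probability $1/(300(T+K))$.

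The data are accessed only through the measurement $\mathsf{Test}(A,u,s)$ on $M_0$ copies. Its Kraus operators are $f_1(\bar A)$, in which case the test *fires*, and $f_0(\bar A)$, where
$$f_1=\sqrt p,\qquad f_0=\sqrt{1-p},\qquad p(x)=\frac1{1+\exp(-\beta(s(x-u)-\epsilon/2))}.$$

> **Algorithm 2: One instance of $\mathcal M_{\mathsf{CC}}$**
>
> Hold $M_0$ copies of $\rho$ and set $\mathcal G=\emptyset$. On each query $A$:
>
> 1. Compute $u=\mathsf{Predict}(A;\mathcal G)$.
> 2. Apply $\mathsf{Test}(A,u,+1)$. If it does not fire, apply $\mathsf{Test}(A,u,-1)$.
> 3. If neither fires, answer $u$.
> 4. If the test with sign $s$ fires, append $(A,s,u)$ to $\mathcal G$. If $|\mathcal G|<K$, return to Line 1 with the same query. Otherwise abort, and answer $0$ from then on.

The mechanism $\mathcal M_{\mathsf{CC}}$ runs an odd number $R=\Theta(\log(1/\delta))$ of independent instances and returns their median answer.

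**Theorem 3.1 [Computational Efficiency].** *Suppose that the queries and the preparation of $\sigma$ have circuits of size at most $\ell$. Then $\mathcal M_{\mathsf{CC}}$ is black-box and runs in time $T\lambda^{-1/2-\kappa}\,\mathrm{poly}(n,\ell,\Lambda,1/\epsilon,\log(T/\delta))$. Given only copies of $\sigma$, the same bound holds with $\lambda^{-1-2\kappa}$.*

**Theorem 3.2 [Sample Efficiency].** *If $\rho$ is $(\epsilon/8,\lambda,\sigma)$-pseudodense for $\mathcal A$, then $\mathcal M_{\mathsf{CC}}$ is $(\epsilon,\delta)$-accurate. It uses $RM_0=O(\epsilon^{-3}\sqrt\Lambda\log(T\Lambda/\epsilon)\log(1/\delta))$ copies of $\rho$.*

The learner has the following guarantee of its own.

**Theorem 3.3 [Online Learning].** *Let $A_1,\dots,A_K$ be reflections and $s_1,\dots,s_K$ be signs. Suppose that each $u_j$ is returned by a good call to $\mathsf{Predict}(A_j;((A_i,s_i,u_i))_{i<j})$. Then every $(\lambda,\sigma)$-dense state $\rho'$ satisfies*
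$$\sum_{j=1}^Ks_j\big(A_j(\rho')-u_j\big)<\gamma K.$$

In particular, a learner that updates whenever it errs by at least $\gamma$, with $s_j$ the direction of the error, makes fewer than $K$ such errors.

## 4 Sample Complexity Analysis

This section outlines the proof of Theorem 3.2. The details are in Appendix B.

**Step 1. The counter reaches the sum of the true means.**

**Lemma 4.1 [Coherent Counting].** *Let $B_1,\dots,B_K$ be arbitrary reflections, let $\rho$ be any state, and let $0<\alpha\le1$. Apply $C_{B_1},\dots,C_{B_K}$ to $\rho\otimes|0\rangle\langle0|$ and measure the counter. The outcome $W$ satisfies*
$$\Pr\Big[W>\sum_jB_j(\rho)-\alpha K\Big]\ge\frac{\alpha^4}{500K}.$$

All the means here refer to the original state, although the process may disturb that state completely.

**Step 2. Under the prior, the counter rarely exceeds the predictions.** The prediction cancels the first-order change of a capped exponential potential. As a result, under $\sigma$, the counter exceeds $\sum_js_ju_j+\gamma K/2$ with probability at most the left side of (1). If Theorem 3.3 failed, Lemma 4.1 and density would bound this probability below by the right side of (1).

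**Step 3. The tests remain reliable.** Purify each of the $M_0$ copies to a vector $\psi$. The operator
$$\mathcal N=\sum_{i=1}^{M_0}\big(I-|\psi\rangle\langle\psi|\big)^{(i)}$$
counts disturbed copies.

**Lemma 4.2 [Damage].** *For every vector $v$, every reflection $A$ and every test,*
$$\sum_{b\in\{0,1\}}\langle f_b(\bar A)v,\mathcal Nf_b(\bar A)v\rangle\le\langle v,\mathcal Nv\rangle+\frac{2\beta^2}{M_0}\|f_1(\bar A)v\|^2,\tag{2}$$
$$\|(\bar A-A(\rho))v\|^2\le\frac{10\langle v,\mathcal Nv\rangle+2\|v\|^2}{M_0}.\tag{3}$$

By (2), a test causes damage in proportion to its probability of firing. The expected total damage is therefore $O(\beta^2K/M_0)$. By (3), a wrong test outcome requires damage of order $\epsilon^2M_0$. Comparing the two gives our choice of $M_0$.

## 5 Necessity of Density

In this section a mechanism may use unlimited computation and any auxiliary state independent of $\rho$. We count only its copies of $\rho$ and its calls to the queries. Queries may use workspace.

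**Theorem 5.1 [Necessity].** *There are absolute constants $C,c>0$ with the following property. Let $\mathcal C$ be a convex set of states and let $\epsilon\le c$. Suppose that a black-box mechanism uses $M\ge1$ copies, makes at most $Q\ge1$ calls in total, and is $(\epsilon,1/4)$-accurate for $T\ge CM^2$ queries on every $\rho\in\mathcal C$. Put $\lambda=(\epsilon/(CMQ))^2$. Then there is a state $\sigma$ such that every $\rho\in\mathcal C$ satisfies*
$$\mathrm{Tr}(\rho-\sigma/\lambda)_+\le C\epsilon\le\tfrac12.$$
*Moreover, every $\rho\in\mathcal C$ is within $C\sqrt\epsilon$ in trace norm of a $(\lambda/4,\sigma)$-dense state.*

Together with Theorems 3.1 and 3.2, this makes the following statements equivalent for a family of convex classes of $n$-qubit states.

- At every inverse-polynomial accuracy, there is a black-box mechanism with $\mathrm{poly}(n,\log T)$ copies and $\mathrm{poly}(n,T)$ calls.
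- For every inverse-polynomial distance, there is a state $\sigma$ such that every member of the class is within that distance of a $(1/\mathrm{poly}(n),\sigma)$-dense state.

For the direction from the second statement to the first, the auxiliary state consists of copies of $\sigma$.

**Corollary 5.2 [Optimal Runtime Exponent].** *Let $\lambda_0=2^{-k}$ with $k\le n$. A mechanism as in Theorem 5.1 for all $(\lambda_0,I/2^n)$-dense states has $MQ=\Omega(\epsilon\lambda_0^{-1/2})$.*

*Proof.* The class contains the $2^k$ orthogonal states $|x\rangle\langle x|\otimes I/2^{n-k}$. The support of one of them has weight at most $\lambda_0$ under $\sigma$. For that state, $\mathrm{Tr}(\rho-\sigma/\lambda)_+\ge1-\lambda_0/\lambda$. Hence $\lambda\le2\lambda_0$. ∎

## 6 Discussion and Limitations

Density in a preparable state makes both online learning and adaptive analysis of quantum data efficient. The dimension disappears from the copy bound, and $\log(1/\lambda)$ takes the role of the number of qubits.

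We have not determined the dependence on accuracy: our upper bound has $\epsilon^{-3}$, while the classical lower bound has $\epsilon^{-2}$. The mechanism also needs a noiseless quantum computer and quantum memory. Some joint measurement of copies is unavoidable, because the hard instances for single-copy Pauli estimation in [CCHL21] are $1/2$-dense in the maximally mixed state.

The converse applies to convex classes and black-box mechanisms. It loses a square root in the accuracy, and the prior that it produces need not have a small preparation circuit.

## Appendix A. Proof of Proposition 2.3

(a) Let $\rho=(\mathrm{id}\otimes\mathcal E)(\tau)$. Averaging over the Paulis $P$ on the output gives
$$\tau_R\otimes I/2^k=4^{-k}\sum_PP\rho P\succeq4^{-k}\rho.$$

(b) Expand $V_j=\sum_PP\otimes E_{j,P}$ over the two-qubit Paulis. The normalized partial trace is a contraction, so $\|E_{j,I}\|\le1$ and $\|E_{j,P}\|\le\nu$ for $P\ne I$. Purify the initial state of the environment. The final joint state is $\sum_{\mathbf P}\psi_{\mathbf P}\otimes e_{\mathbf P}$, where $\psi_{\mathbf P}$ is the circuit's output under the error pattern $\mathbf P$. We have $\|e_{\mathbf P}\|\le\nu^{|\mathbf P|}$, where $|\mathbf P|$ counts nontrivial errors.

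Let $Z=(1+15\nu)^L$. The stated prior is $\sigma=Z^{-1}\sum_{\mathbf P}\nu^{|\mathbf P|}|\psi_{\mathbf P}\rangle\langle\psi_{\mathbf P}|$. For every vector $v$, Cauchy–Schwarz gives
$$\langle v,\rho v\rangle\le\Big(\sum_{\mathbf P}\nu^{|\mathbf P|}|\langle v,\psi_{\mathbf P}\rangle|\Big)^2\le Z^2\langle v,\sigma v\rangle .$$
Finally, $Z^2\le e^{30L\nu}$.

(c) We use the substate theorem of Jain, Radhakrishnan and Sen, in the form of [JN12], with entropy measured in bits. For $0<a<1$, it gives a state $\rho'$ such that
$$\|\rho-\rho'\|_1\le2\sqrt a,\qquad (1-a)\,2^{-(\Delta+1)/a}\rho'\preceq\sigma.$$
Take $a=\epsilon^2/256$. ∎

## Appendix B. Proofs of the Guarantees for $\mathcal M_{\mathsf{CC}}$

### B.1 Proof of Lemma 4.1

Let $m=\sum_jB_j(\rho)$ and $r=m-\alpha K$. If $r<-K$, the probability is one. We may therefore assume $|r|\le K$. Let $\psi$ purify $\rho$.

For complex $z\ne0$, put $z^B=z\frac{I+B}2+z^{-1}\frac{I-B}2$, and expand
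$$G(z)=z^{B_K}\cdots z^{B_1}=\sum_wz^wG_w .$$
The final state of the process is $\sum_wG_w\psi\otimes|w\rangle$, so $\Pr[W=w]=\|G_w\psi\|^2$. Define
$$F(z)=\langle\psi,G(z)\psi\rangle=\sum_wF_wz^w,\qquad \zeta=\sum_{w>r}|F_w|.$$
By parity, the last sum has at most $K$ nonzero terms. Since $|F_w|\le\|G_w\psi\|$, Cauchy–Schwarz gives
$$\zeta^2\le K\Pr[W>r].\tag{4}$$

On the unit circle $G(z)$ is unitary, so $|F|\le1$ there. The truncation $\tilde F(z)=\sum_{w\le r}F_wz^w$ is therefore bounded by $1+\zeta$ on the circle. The function $z^{-\lfloor r\rfloor}\tilde F(z)$ is a polynomial in $1/z$. By the maximum principle, $|\tilde F(e^h)|\le(1+\zeta)e^{hr}$ for every $h\ge0$.

Take $x=\alpha/4$ and $h=x/K$. Restoring the truncated terms gives
$$|F(e^h)|\le e^{hr}+2\zeta e^x\le1+hr+x^2+2\zeta e^x .$$
On the other hand, $G(e^h)=e^{hB_K}\cdots e^{hB_1}$. Expanding the exponentials shows that
$$\Big\|G(e^h)-I-h\sum_jB_j\Big\|\le e^x-1-x\le x^2,$$
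and so $|F(e^h)|\ge1+hm-x^2$.

Since $h(m-r)=\alpha x$, the two bounds imply $2\zeta e^x\ge\alpha x-2x^2=\alpha^2/8$. Thus $\zeta\ge\alpha^2/21$, and (4) completes the proof. ∎

### B.2 Proof of Theorem 3.3

Define $\phi(x)=e^x$ for $x\le0$ and $\phi(x)=1+x$ for $x>0$. Then $\phi'(x)=\min\{1,e^x\}\le\phi(x)$. Also $\phi''\le\phi'$ almost everywhere, and $\phi'(x+y)\le e^{|y|}\phi'(x)$. Hence
$$\phi(x+y)\le\phi(x)+(y+y^2)\phi'(x)\qquad\text{for }|y|\le1/2.\tag{5}$$

Fix the sequence $(A_j,s_j,u_j)$. Let $W_k$ be the outcome of measuring the counter after the first $k$ steps, starting from $\sigma$. Put
$$X_k=\eta\Big(W_k-\sum_{j\le k}s_ju_j-\frac{\gamma K}2\Big),\qquad\Phi_k=\mathbb E\,\phi(X_k).$$
Then $\Phi_0=\theta$, and $\phi'(X_k)$ is the acceptance probability in Algorithm 1.

**One step.** Write $(A,s,u)=(A_{k+1},s_{k+1},u_{k+1})$. In the state after $k$ steps, measure both the counter and $A$, obtaining $(W_k,a)$. The unitary $C_{sA}$ maps the joint eigenspace with values $(w,a)$ to the one with values $(w+sa,a)$. So $W_{k+1}$ has the same law as $W_k+sa$.

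Apply (5) with $y=\eta s(a-u)$, which satisfies $|y|\le2\eta$:
$$\Phi_{k+1}\le\Phi_k+\eta s\big[(1-u)p_+-(1+u)p_-\big]+4\eta^2(p_++p_-).$$
By the choice of $u$, the bracket vanishes when $p_\pm$ is replaced by $\hat p_\pm$. Since the call is good, the bracket has absolute value at most $2\eta(p_++p_-+\theta)$. Moreover, $p_++p_-=\mathbb E\,\phi'(X_k)\le\Phi_k$. It follows that
$$\Phi_{k+1}+\theta\le(1+6\eta^2)(\Phi_k+\theta).$$
As $6\eta^2=\kappa\eta\gamma/2$, iteration gives
$$\Phi_K\le2\theta e^{6\eta^2K}=2e^{-(1-\kappa)\eta\gamma K/2}.\tag{6}$$

**Comparison with a dense state.** Suppose that $\lambda\rho'\preceq\sigma$ and that $m=\sum_js_jA_j(\rho')$ is at least $\sum_js_ju_j+\gamma K$. On the event $W_K>m-\gamma K/2$, we have $X_K\ge0$ and hence $\phi(X_K)\ge1$. This event is an outcome of a measurement on a single copy of the input state. Density and Lemma 4.1, with $\alpha=\gamma/2$, therefore give
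$$\Phi_K\ge\Pr_\sigma[W_K>m-\gamma K/2]\ge\lambda\Pr_{\rho'}[W_K>m-\gamma K/2]\ge\frac{\lambda\gamma^4}{8000K}.$$
Together with (6), this contradicts (1). ∎

### B.3 Proof of Lemma 4.2

Write $M=M_0$ and $\Pi=I-|\psi\rangle\langle\psi|$.

**Proof of (2).** Fix a copy $i$. Decompose $v=\sum_{y,\pm}v_{y,\pm}$ according to the eigenvalue $y$ of $\sum_{j\ne i}A^{(j)}$ and the eigenvalue $\pm1$ of $A^{(i)}$. Put $x_\pm=(y\pm1)/M$. The operator $\Pi^{(i)}$ preserves $y$. The test therefore changes its expectation by
$$\sum_y2\,\mathrm{Re}\langle v_{y,+},\Pi^{(i)}v_{y,-}\rangle\Big(\sum_bf_b(x_+)f_b(x_-)-1\Big).$$

Write $f_1=\sin\vartheta$ and $f_0=\cos\vartheta$. Then $|\vartheta'|=\frac\beta2\sqrt{p(1-p)}$. Since $|(\ln p)'|\le\beta\le M/2$, the function $p$ varies by a factor of at most $e$ on $[x_-,x_+]$. Hence
$$0\le1-\sum_bf_b(x_+)f_b(x_-)\le\tfrac12\big(\vartheta(x_+)-\vartheta(x_-)\big)^2\le\frac{2\beta^2}{M^2}\min\{p(x_+),p(x_-)\}.$$
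Also $2|\langle v_{y,+},\Pi^{(i)}v_{y,-}\rangle|\le\|v_{y,+}\|^2+\|v_{y,-}\|^2$. The change is thus at most $2\beta^2M^{-2}\|f_1(\bar A)v\|^2$. Summing over $i$ proves (2).

**Proof of (3).** Let $D=A-A(\rho)I$ and $\chi=D\psi$. Then $\|D\|\le2$, $\|\chi\|\le1$, $\chi\perp\psi$ and $D=D\Pi+|\chi\rangle\langle\psi|$. Put $E=\langle v,\mathcal Nv\rangle$. Cauchy–Schwarz gives $\sum_i\|\Pi^{(i)}v\|\le\sqrt{ME}$, and therefore
$$\Big\|\sum_i(D\Pi)^{(i)}v\Big\|^2\le4ME.$$

Let $J=\sum_i(|\chi\rangle\langle\psi|)^{(i)}$. Since $\langle\chi|=\langle\chi|\Pi$, the same argument gives $\|J^\dagger v\|^2\le ME$. Furthermore,
$$J^\dagger J-JJ^\dagger=\sum_i\big(\|\chi\|^2|\psi\rangle\langle\psi|-|\chi\rangle\langle\chi|\big)^{(i)}\preceq MI.$$
So $\|Jv\|^2\le ME+M\|v\|^2$. Now use $M(\bar A-A(\rho))=\sum_i(D\Pi)^{(i)}+J$ and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

### B.4 Proof of Theorem 3.2

First consider one instance. Call the outcome of $\mathsf{Test}(A,u,s)$ *wrong* in either of two cases:

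- it fires although $s(A(\rho)-u)\le\epsilon/4$;
- it does not fire although $s(A(\rho)-u)\ge3\epsilon/4$.

Each test has at most one wrong outcome.

**Claim 1.** *A wrong outcome occurs with probability at most $2/300$.*

*Proof.* Stop the execution just after the first wrong outcome, or at its end. There are at most $2(T+K)$ tests, and at most $K$ of them fire. Given the classical history, the purified copies are in a pure state, and only tests change that state. Initially $\mathcal N$ has expectation zero. By (2), its expectation at the stopping time is at most $2\beta^2K/M_0$.

Consider a history that reaches a test in the unit vector $v$, and suppose that outcome $b$ would be wrong. Put $v'=f_b(\bar A)v$. For $|x-A(\rho)|\le\epsilon/8$, we have $f_b(x)^2\le e^{-\beta\epsilon/8}$. Splitting the spectrum of $\bar A$ accordingly gives
$$\|v'\|^2\le e^{-\beta\epsilon/8}+\frac{64}{\epsilon^2}\|(\bar A-A(\rho))v'\|^2 .$$
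Apply (3) and use $M_0\ge256/\epsilon^2$ to obtain
$$\|v'\|^2\le2e^{-\beta\epsilon/8}+\frac{1280}{\epsilon^2M_0}\langle v',\mathcal Nv'\rangle .$$

Sum this over the histories with no earlier wrong outcome, weighted by their probabilities. The left side becomes the probability of a wrong outcome. Since $\mathcal N\succeq0$, the weighted terms $\langle v',\mathcal Nv'\rangle$ add up to at most the expectation of $\mathcal N$ at the stopping time. The probability is therefore at most
$$4(T+K)e^{-\beta\epsilon/8}+\frac{2560\beta^2K}{\epsilon^2M_0^2}\le\frac2{300}.\qquad∎$$

**Claim 2.** *One instance is $(\epsilon,1/100)$-accurate.*

*Proof.* There are at most $T+K$ calls to $\mathsf{Predict}$. With probability at least $99/100$, all of them are good and no outcome is wrong. Assume this event, and let $\rho'$ be the dense state of Definition 2.2.

Every entry $(A,s,u)$ of $\mathcal G$ has $s(A(\rho)-u)>\epsilon/4$, and hence $s(A(\rho')-u)>\gamma$. By Theorem 3.3 there cannot be $K$ entries, so the instance never aborts. Every answer then passes both tests and has error less than $3\epsilon/4$. ∎

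**Amplification.** For a history $H$ of one instance, let $V(H)$ be the supremum of the conditional probability that some answer, past or future, has error more than $\epsilon$. The supremum is over all continuations that use queries $\mathcal A$ can issue. Claim 2 gives $V(\emptyset)\le1/100$.

Given their histories and the next query, the instances respond independently. So the product of their values $V$, over any fixed set of instances, is a supermartingale. Any fixed $\lceil R/2\rceil$ instances therefore all err with probability at most $10^{-R}$. By a union bound, the median ever errs with probability at most $2^R10^{-R}\le\delta$. ∎

### B.5 Proof of Theorem 3.1

One call to controlled-$A$, between two Hadamard gates, writes the eigenvalue of $A$ into an ancilla. A second call erases it. Thus $C_{sA}$ takes two calls, and a trial takes $O(K)$ calls and one preparation of $\sigma$. A test takes $2M_0$ calls: compute $\bar A$ coherently, rotate a fresh qubit to $f_0|0\rangle+f_1|1\rangle$, uncompute, and measure that qubit. Approximating the rotations costs polylogarithmic factors and adds an arbitrarily small fraction of $\delta$ to the failure probability.

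Inequality (1) fails at $1$, so $K\ge2$. Its failure at $K-1$ gives $\theta^{1-\kappa}=\Omega(\lambda\gamma^4/K)$. Since $1/(1-\kappa)\le1+2\kappa$,
$$1/\theta=O\big((K/(\lambda\gamma^4))^{1+2\kappa}\big).$$
By Bernstein's inequality, $O(\eta^{-2}\theta^{-1}\log(T+K))$ independent trials make a call good with the required probability. This proves the bound when only copies of $\sigma$ are given.

Given a preparation circuit, defer the measurements of a trial and apply amplitude estimation. With $q$ iterations, it estimates a probability $p$ within $2\pi\sqrt p/q+\pi^2/q^2$, with probability at least $8/\pi^2$ [BHMT02, Theorem 12]. For $q=O(1/(\eta\sqrt\theta))$, this error is at most $\eta(p+\theta)$. Take the median of $O(\log(T+K))$ runs.

In total there are $O(R(T+K))$ predictions and tests, which gives the stated runtime. ∎

## Appendix C. Proof of Theorem 5.1

We use the information-theoretic core of the fingerprinting attack.

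**Fact ([SU15]; see [NST23] for this formulation).** *There are absolute constants $C_0\in\mathbb N$ and $\alpha_0>0$ with the following property. For every $M$, with $N=C_0M$, there is an analyst that issues $C_0M^2$ adaptive queries $q\in\{-1,0,1\}^N$. Consider any randomized, stateful algorithm that receives $M$ independent uniform indices in $[N]$, hidden from the analyst, and sees only those coordinates of each query. With probability at least $1/2$, some answer differs from $\bar q=\frac1N\sum_iq_i$ by more than $\alpha_0$.*

Put $g=2\epsilon/\alpha_0$, which is at most $1/2$ when $c$ is small. Put $\lambda=(\epsilon/(100NQ))^2$. Decreasing $\lambda$ only weakens the conclusion, so it suffices to treat this value.

Suppose, for a contradiction, that for every state $\sigma$ some $\rho\in\mathcal C$ has $\mathrm{Tr}(\rho-\sigma/\lambda)_+>g$.

**Step 1. Tests that every fixed state rarely passes.** Given $\sigma$ and such a $\rho$, let $P$ project onto the positive part of $\rho-\sigma/\lambda$. Then $\mathrm{Tr}(P\rho)>g$ and $\mathrm{Tr}(P\sigma)<\lambda$. Scaling $P$ down gives an operator $0\preceq E\preceq I$ with
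$$\mathrm{Tr}(E\rho)=g,\qquad\mathrm{Tr}(E\sigma)<\lambda.$$
By compactness of the state space, finitely many pairs $(\rho,E)$ suffice for all $\sigma$. The minimax theorem gives a distribution on these pairs with $\mathbb E[E]\preceq\lambda I$.

Draw $N$ independent pairs $(\rho_i,E_i)$. The target is $\rho=\frac1N\sum_i\rho_i$, which lies in $\mathcal C$ by convexity.

**Step 2. The queries.** The workspace has $N$ registers with basis $\{\bot,-1,0,1\}$, initialized to $\bot$, and one coin qubit initialized to $|0\rangle$. For $a\in\{-1,0,1\}$, let $U_i(a)$ act on the system and register $i$ as
$$\begin{pmatrix}\sqrt{I-E_i}&-\sqrt{E_i}\\ \sqrt{E_i}&\sqrt{I-E_i}\end{pmatrix}$$
on the span of $|\bot\rangle$ and $|a\rangle$, and as the identity elsewhere. Since $1-\sqrt{1-x}\le x$ on $[0,1]$, every vector $v$ satisfies
$$\|(U_i(a)^{\pm1}-I)v\|^2\le2\langle v,E_iv\rangle .\tag{7}$$
The same bound holds for controlled versions, including when $a$ is read from another register. If $v$ is a unit vector independent of $E_i$, the square root of the right side has expectation at most $\sqrt{2\lambda}$.

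Define a reflection $Z$ on the workspace as follows. If the first register different from $\bot$ holds $\pm1$, multiply by that sign. In all other cases, apply Pauli $X$ to the coin. Translate each query $q$ of the Fact into
$$A_q=U^\dagger ZU,\qquad U=U_N(q_N)\cdots U_1(q_1).$$

Let $v_i$ be a purification of $\rho_i$ together with the initialized workspace. In the state $U_i(q_i)v_i$, the expectation of $Z$ is $gq_i$. To compare $Uv_i$ with this state, telescope over the factors $j\ne i$. Each term is bounded by (7), evaluated at $v_i$ for $j<i$ and at one of the three vectors $U_i(a)v_i$ for $j>i$. These vectors are independent of $E_j$. Hence
$$\mathbb E\max_q\|Uv_i-U_i(q_i)v_i\|\le3N\sqrt{2\lambda},\qquad \mathbb E\max_q|A_q(\rho)-g\bar q|\le6N\sqrt{2\lambda}.$$

Run the analyst of the Fact with answers $a_t/g$, clipped to $[-1,1]$. By accuracy and Markov's inequality, all these answers have error at most $2\epsilon/g=\alpha_0$ with probability at least
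$$\tfrac34-6N\sqrt{2\lambda}/\epsilon .$$

**Step 3. Removing the unsampled indices.** Realize the $M$ copies as $\rho_{i_1}\otimes\cdots\otimes\rho_{i_M}$ with independent uniform indices. Modify the experiment by replacing $U_j$ with the identity, in every call, for each unsampled $j$.

Purify the whole interaction, including the analyst. It becomes an algorithm with at most $Q$ controlled calls to $\sum_q|q\rangle\langle q|\otimes A_q$, and these calls contain at most $2NQ$ replaced gates. Every intermediate state of the modified experiment is independent of the unsampled $E_j$. By telescoping and (7), the two final vectors have expected distance at most $2NQ\sqrt{2\lambda}$. In the modified experiment, all answers therefore have error at most $\alpha_0$ with probability at least
$$\tfrac34-6N\sqrt{2\lambda}/\epsilon-4NQ\sqrt{2\lambda}>\tfrac12 .$$

In that experiment, however, the mechanism can be simulated from the sampled coordinates of the queries alone. This contradicts the Fact. So some state $\sigma$ satisfies $\mathrm{Tr}(\rho-\sigma/\lambda)_+\le g$ for all $\rho\in\mathcal C$.

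**Step 4. A nearby dense state.** We use the smoothing argument of [DR09]. Fix $\rho\in\mathcal C$, and put $\tau=\sigma/\lambda$ and $Y=(\rho-\tau)_+$. Let $G=\tau^{1/2}(\tau+Y)^{-1/2}$, with the inverse taken on the support. Then $G$ is a contraction. Since $\rho\preceq\tau+Y$, we have $G\rho G^\dagger\preceq\tau$.

The operator $H=I-(G+G^\dagger)/2$ is positive semidefinite, so
$$\mathrm{Tr}(H\rho)\le\mathrm{Tr}\big(H(\tau+Y)\big)=\mathrm{Tr}(\tau+Y)-\mathrm{Tr}\big(\tau^{1/2}(\tau+Y)^{1/2}\big)\le\mathrm{Tr}\,Y\le g.$$
The second inequality uses operator monotonicity of the square root.

For a purification $\psi$ of $\rho$, it follows that $1\ge\|G\psi\|\ge\mathrm{Re}\langle\psi,G\psi\rangle\ge1-g$. Let $\rho'$ be the reduced state of $G\psi/\|G\psi\|$. Then
$$\rho'\preceq\frac{\tau}{(1-g)^2}\preceq\frac{4\sigma}\lambda,\qquad\|\rho-\rho'\|_1\le2\sqrt{2g}.$$
Choosing $C$ large and then $c$ small proves the theorem. ∎
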